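\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[text={17cm,23cm},centering]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\lip}{Lip}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\essacc}{ess\,acc}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{Examples of robustly pathological dynamics of the subgradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a single Whitney stratifiable function on the plane, satisfying the Kurdyka--\L{}ojasiewicz inequality, on which the subgradient method fails to converge from almost every starting point and for all step sizes $c/k^\gamma$ with $c>0$ and $0<\gamma\leq1$. We determine exactly which families of nonincreasing step sizes can be defeated by one such function. Under the same hypotheses on the objective, we realize any continuum in a hyperplane, together with any nonempty closed subset of it, as the accumulation and essential accumulation sets. Finally, we give a path-differentiable function with totally disconnected critical set for which, from every starting point, the method has noncritical limit points and nonconvergent values. In particular, the weak Sard condition does not exclude these two phenomena.
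\end{abstract}

\section{Introduction}

R\'ios-Zertuche \cite{RZ} gave two examples of bad behavior of the subgradient method with vanishing steps. In the first, a bounded sequence fails to converge although the objective is Whitney stratifiable and satisfies the Kurdyka--\L{}ojasiewicz (KL) inequality. In the second, the objective is path-differentiable, some limit points are not critical, and the values oscillate. Both are obtained by choosing a sequence first and then altering a function in tiny balls around its terms. They concern one prepared orbit with one prepared list of step sizes, so one might hope that a random starting point, or another learning rate, would remove the pathology. The purpose of this paper is to show that it need not, and to find how far the failure can extend.

Other known examples use different hypotheses. The smooth spirals of \cite{PdM,AMA} violate the KL inequality, the Lipschitz functions of \cite{DD} are not path-differentiable, and the semialgebraic example of Kong \cite{Kong} is driven by mini-batch noise with specially chosen steps. In the positive direction, Lai and Song \cite{LS} proved that bounded subgradient sequences converge when the objective is definable in a polynomially bounded o-minimal structure and the steps decrease and are of order $1/k$. Chzhen and Schechtman \cite{CS} gave another proof for semialgebraic functions and steps $1/k$. Our first example is a small $C^1$ perturbation of a semialgebraic function.

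\medskip
We begin with the terminology. For $f\colon\R^n\to\R$ locally Lipschitz, let $\partial^bf(z)$ be the set of limits of $\nabla f(z')$ as $z'\to z$ through points of differentiability. Its convex hull is the Clarke subdifferential $\partial^cf(z)$, and $\crit f=\{z:0\in\partial^cf(z)\}$.

\begin{defn}[Schedules]
A \emph{schedule} is a sequence $\eps_k>0$ with $\eps_k\to0$ and $\sum_k\eps_k=+\infty$. It is \emph{regular} if
\[\sum_k\big(|\eps_{k+1}-\eps_k|-\delta\eps_k\big)_+<+\infty\quad\text{for every }\delta>0.\]
The \emph{duration} of a set $I$ of indices is $\sum_{k\in I}\eps_k$.
\end{defn}

All nonincreasing schedules are regular, and so are all schedules with $\eps_{k+1}/\eps_k\to1$.

\begin{defn}[Subgradient and Bouligand sequences]
A \emph{subgradient sequence} satisfies $z_{k+1}=z_k-\eps_kv_k$ with $v_k\in\partial^cf(z_k)$, for a schedule $\{\eps_k\}_k$. It is a \emph{Bouligand sequence} if $v_k\in\partial^bf(z_k)$ for all large $k$.
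\end{defn}

Bouligand sequences exist from every starting point. A statement about all starting points needs some restriction on $v_k$, since at a critical point one could choose $v_k=0$ forever.

\begin{defn}[Accumulation sets \cite{BPR}]
The set of subsequential limits of $\{z_k\}_k$ is $\acc\{z_k\}_k$. A point belongs to the \emph{essential accumulation set} $\essacc\{z_k\}_k$ if each of its neighborhoods $O$ satisfies
\[\limsup_{l\to+\infty}\ \sum_{k\leq l,\ z_k\in O}\eps_k\Big/\sum_{k\leq l}\eps_k>0.\]
\end{defn}

\begin{defn}[Conditions on the objective]\label{def:conditions}
A locally Lipschitz function $f$
\begin{itemize}
\item is \emph{path-differentiable} if, along each Lipschitz curve $\gamma$ and for almost every $t$, one has $(f\circ\gamma)'(t)=v\cdot\gamma'(t)$ for all $v\in\partial^cf(\gamma(t))$;
\item satisfies the \emph{weak Sard condition} if it takes a single value on each connected component of $\crit f$;
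\item is \emph{Whitney stratifiable} if its graph has a locally finite $C^\infty$ stratification satisfying Whitney's condition (a): a limit of tangent spaces to a stratum, taken at a point of another stratum, contains the tangent space to the latter;
\item satisfies the \emph{KL inequality} if for each $p$ there is a continuous $\varphi\colon[0,+\infty)\to[0,+\infty)$, with $\varphi(0)=0$ and with continuous positive derivative on $(0,+\infty)$, such that
\[\varphi'(|f(z)-f(p)|)\,\dist(0,\partial^cf(z))\geq1\quad\text{for all $z$ near $p$ with }f(z)\neq f(p).\]
\end{itemize}
\end{defn}

Convex, concave and $C^1$ functions are path-differentiable, as are their finite sums \cite{BP}. A \emph{modulus} is a continuous, concave, nondecreasing function $\omega\colon[0,+\infty)\to[0,+\infty)$ that vanishes exactly at $0$.

\paragraph{Summary of the results.} We answer the following questions.

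\begin{enumerate}[label=Q\arabic*.]
\item \emph{For a Whitney stratifiable KL function, can one restore convergence by changing the starting point or tuning the usual step sizes?}

No. Our main result, Theorem \ref{thm:circle}, gives for each modulus $\omega$ one such function on $\R^2$, real-analytic off its critical set, with the following property. For \emph{every} regular schedule, \emph{every} Bouligand sequence is bounded, and
\[\{z_k\}_k\text{ converges}\iff\sum_k\eps_k\,\omega(\eps_k)<+\infty.\]
When the series diverges, $\acc\{z_k\}_k$ is the unit circle. For almost every starting point, there is only one subgradient sequence and it is a Bouligand sequence.

For instance, let $\omega(t)=1/\log(1/t)$ for $0<t\leq e^{-2}$ and $\omega(t)=1/2$ afterwards. The resulting function defeats all regular schedules with $\liminf_kk\eps_k>0$, including all $c/(k+1)^\gamma$ with $0<\gamma\leq1$.

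\item \emph{Which families of schedules can be defeated by a single function?}

For nonincreasing schedules and path-differentiable KL functions, exactly those given by Q1. Indeed, each such function has a modulus for which convergence of the series forces convergence of all bounded subgradient sequences (Theorem \ref{thm:converse}). Every countable family can be defeated, but the family of all nonincreasing schedules cannot (Corollary \ref{cor:families}).

\item \emph{Do stronger assumptions, such as the weak Sard condition, force $\essacc\{z_k\}_k=\acc\{z_k\}_k$?}

This was left open in \cite[Q4]{RZ}. They do not, even if one adds stratifiability and the KL inequality. For a bounded subgradient sequence, $\acc\{z_k\}_k$ is compact and connected, and $\essacc\{z_k\}_k$ is a nonempty closed subset of it. By Theorem \ref{thm:pairs}, every such pair of subsets of a hyperplane occurs, simultaneously for all starting points and all regular schedules of order $1/k$.

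\item \emph{Can noncritical limit points and oscillating values also occur from every starting point?}

Yes. Theorem \ref{thm:fractal}(a) gives a path-differentiable function on $\R^3$ for which they occur along all Bouligand sequences with steps $c/(k+1)^\gamma$.

\item \emph{Does the weak Sard condition exclude the behavior in Q4?}

No. The function just mentioned has a totally disconnected critical set. For any one prescribed schedule, Theorem \ref{thm:fractal}(b) also gives a $C^1$ example in the plane. Its accumulation set can have any Hausdorff dimension in $(1,2)$, whereas the range in \cite{RZ} is $(1,\log4/\log3]$.

This contradicts items (iv) and (v) of \cite[Theorem 7]{BPR} as stated in the arXiv version and quoted in \cite[Q2, Q3]{RZ}. Those conclusions do hold when $f(\crit f)$ has empty interior \cite{BHS,DDKL}, so their applications to smoothly stratifiable or definable functions are unaffected.
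\end{enumerate}

The common mechanism is a ratchet. The graph of the objective is a V-shaped valley with one steep side. A step taken on the steep side throws the iterate straight up the gentle side, and it comes back in many short steps along shallow slanted grooves. The grooves become finer near the bottom, so they act at every step size. Guiding an orbit by a groove goes back at least to \cite{PdM}. Here the flow lines have finite length, as the KL inequality requires \cite{BDLM}, and it is the repeated overshooting that produces the drift.

\paragraph{Notation.} We write $S^1$ for the unit circle and $\lip(g)$ for the Lipschitz constant of $g$. The letters $c,C$ denote positive constants that may change from line to line. Throughout,
\[\eta=10^{-3},\qquad N=10^8,\qquad V(y)=\max(y,-Ny),\qquad a_j=2^{-j}.\]
We have not tried to optimize $\eta$ and $N$.

\section{Example on the circle}\label{sec:circle}

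We build the ratchet and prove the main theorem in Section \ref{sec:construction}. Section \ref{sec:optimal} shows that the class of schedules it handles is the largest possible among nonincreasing ones.

\subsection{Construction and main properties}\label{sec:construction}

Let $\omega$ be a modulus or, for use in Section \ref{sec:fractal}, a positive constant. In both cases $\omega(t)$ is nondecreasing and $\omega(t)/t$ is nonincreasing. Put $\omega_j=\omega(a_j)$ and take $j_0$ with $a_{j_0}\omega_{j_0}\leq1$. For $j\geq j_0$, choose an integer $\nu_j$ with
\[1\leq\eta\,a_j\omega_j\nu_j\leq2.\]
Fix a smooth $\chi\colon\R\to[0,1]$, compactly supported in $(1,2)$ and equal to $1$ on $[1+\eta,2-\eta]$. The grooves are given by
\begin{equation}\label{eq:U}
U_j(x,y)=-\frac{3\omega_j}{\nu_j}\,\chi\Big(\frac y{a_j}\Big)\cos\big(\nu_j(x+\omega_jy)\big),\qquad U=\sum_{j\geq j_0}U_j.
\end{equation}
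The function $U_j$ is $2\pi$-periodic in $x$. It is supported in the \emph{layer} $a_j<y<2a_j$, where $\omega_j\leq\omega(y)\leq2\omega_j$. With an absolute constant $C$,
\begin{equation}\label{eq:bounds}
|U_j|\leq a_j\omega_j^2,\qquad|\partial_xU_j|\leq3\omega_j,\qquad|\partial_yU_j|\leq C\omega_j^2.
\end{equation}

Now let $\omega$ be a modulus, and let $(r,\theta)$ be polar coordinates on $\R^2$. By \eqref{eq:bounds}, the function $u_0=U(\theta,r-1)$ is $C^1$, and it is smooth off $S^1$. It has compact support and vanishes on the unit disk. We take $j_0$ so large that $\|\nabla u_0\|\leq1/40$.

Whitney's approximation theorem \cite[Lemma 6]{W34} states that a smooth function on an open set can be approximated by a real-analytic one, together with finitely many derivatives, within any positive continuous error. Hence there is an analytic $u$ on $\{r>1\}$ with
\begin{equation}\label{eq:approx}
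\|D^l(u-u_0)\|\leq\min\Big((r-1)\,\omega(r-1),\frac1{40r}\Big),\qquad l=0,1,2.
\end{equation}
Set $u=0$ on $\{r\leq1\}$. Then $u\in C^1(\R^2)$ and $\|\nabla u\|\leq1/20$.

\begin{thm}\label{thm:circle}
Let $\omega$ be a modulus and $f(z)=V(\|z\|-1)+u(z)$.
\begin{enumerate}[label=\roman*.,ref=(\roman*)]
\item\label{c:reg} The function $f$ is Lipschitz, coercive, path-differentiable and Whitney stratifiable. Its critical set is $S^1\cup\{0\}$. Off this set, $f$ is real-analytic and $\|\nabla f\|>1/2$. It satisfies the KL inequality.
\item\label{c:ae} Given a schedule, for almost every $z_0$ the subgradient sequence starting at $z_0$ is unique and never meets $\crit f$. In particular, it is a Bouligand sequence.
\item\label{c:wind} For every regular schedule and every Bouligand sequence, $\|z_k\|\to1$. The polar angle $\theta_k$, lifted to $\R$ so that its increments tend to $0$, satisfies
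\[\frac1{16}\sum_{l<k}\eps_l\,\omega(\eps_l)-O(1)\leq\theta_k\leq8N\sum_{l<k}\eps_l\,\omega(\eps_l)+O(1).\]
\item\label{c:iff} Such a sequence converges if $\sum_k\eps_k\omega(\eps_k)<+\infty$. Otherwise $\acc\{z_k\}_k=S^1$.
\end{enumerate}
\end{thm}

The proof rests on two lemmas. The first describes the motion across the valley.

\begin{lem}\label{lem:cycles}
Let $\{\eps_k\}_k$ be a regular schedule and $\{y_k\}_k$ a real sequence. Suppose that each large index $k$ is labelled as one of the following:
\begin{itemize}
\item a \emph{kick}, for which $y_k\leq0$ and $y_{k+1}=y_k+N\eps_k$;
\item a \emph{descent}, for which $y_k\geq0$ and $|y_{k+1}-y_k+\eps_k|\leq\eps_k/10$.
\end{itemize}
Then $y_k\to0$. The large indices split into consecutive finite intervals, called \emph{cycles}, each either \emph{good} or \emph{bad}, with these properties.
\begin{enumerate}[label=\roman*.]
\item The durations of the cycles tend to $0$. On each cycle, $y_k$ is at most $N$ times the largest step size of that cycle.
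\item The bad cycles have finite total duration.
\item A good cycle consists of one kick, which reaches a height $H>0$, followed by descents, the last of which reaches a height $\leq0$. Its duration is at most $2H$, and its step sizes satisfy $H/(2N)\leq\eps_k\leq\eta^2H/20$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $\sum_k\eps_k=+\infty$, both labels occur infinitely often. A cycle is a maximal run of kicks $s,\dots,p$ together with the following maximal run of descents $p+1,\dots,t$. We discard the first cycle, so that $s-1$ is a descent. Let $M=\max_{s-1\leq k\leq t}\eps_k$.

We have $y_s\geq-1.1M$ and $y_{p+1}\leq N\eps_p$, and all heights in the cycle lie between these bounds. Since $y_p\leq0\leq y_t$,
\[N\sum_{k=s}^{p-1}\eps_k\leq1.1M,\qquad0.9\sum_{k=p+1}^{t-1}\eps_k\leq y_{p+1}\leq NM.\]
Thus $\sum_{k=s-1}^t\eps_k\leq2NM$. This proves (i) and $y_k\to0$.

Call the cycle good if $\eps_k\geq M/2$ for $s-1\leq k\leq t$. For a bad cycle, with $\delta=1/(8N)$,
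\[\frac M2\leq\sum_{k=s-1}^{t-1}|\eps_{k+1}-\eps_k|\leq\frac M4+\sum_{k=s-1}^{t-1}\big(|\eps_{k+1}-\eps_k|-\delta\eps_k\big)_+.\]
Its duration is therefore at most $8N$ times the last sum. The ranges of these sums are disjoint for different cycles, so regularity gives (ii).

For a good cycle, $H=y_{s+1}\geq NM/2-1.1M\geq NM/4$. Hence $p=s$ and $H\leq NM$. It follows that $H/(2N)\leq\eps_k\leq4H/N\leq\eta^2H/20$, and that the duration is at most $2M+H/0.9\leq2H$.
\end{proof}

The second lemma shows that the way down always produces a forward displacement, wherever it begins in relation to the grooves.

\begin{lem}\label{lem:descent}
Let $\omega$ be a modulus or a positive constant, and let $U$ be as in \eqref{eq:U}. Let $(x_k,y_k)\in\R^2$, $0\leq k\leq L$, satisfy $y_0=H\in(0,a_{j_0}]$ and $y_{L-1}\geq0\geq y_L$. Suppose that, for $0\leq k<L$,
\begin{enumerate}[label=D\arabic*.,ref=D\arabic*]
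\item\label{D1} $0<\eps_k\leq\eta^2H/20$ and $|y_{k+1}-y_k+\eps_k|\leq\eps_k/10$;
\item\label{D2} $x_{k+1}-x_k\geq-4\eps_k\omega(H)$;
\item\label{D3} $x_{k+1}-x_k\geq-\eps_k\big(\partial_xU(x_k,y_k)+\omega(y_k)/10\big)$ whenever $y_k\geq\eta H$.
\end{enumerate}
Then $x_L-x_0\geq H\omega(H)/8$.
\end{lem}

\begin{proof}
Let $I_j=[(1+\eta)a_j,(2-\eta)a_j]\cap[\eta H,H]$. As $y_k$ decreases, the indices with $y_k\in I_j$ form an interval $s\leq k<t$. Suppose it is nonempty, so that $\eta H/2\leq a_j\leq H$. Put $\psi_k=\nu_j(x_k+\omega_jy_k)$. For $s\leq k<t$, conditions \ref{D1} and \ref{D3} give
\[\psi_{k+1}-\psi_k\geq-\nu_j\omega_j\eps_k\,(3\sin\psi_k+1.3),\qquad\nu_j\omega_j\eps_k\leq\frac{2}{\eta a_j}\cdot\frac{\eta^2H}{20}\leq\frac15.\]
So $\psi_k$ drops by at most $1$ in a step, and it does not drop when $\sin\psi_k\leq-1/2$. Choose $b\in(\psi_s-2\pi,\psi_s]$ congruent to $-\pi/6$ modulo $2\pi$. Since $\sin\leq-1/2$ on $[b-1,b]$, induction gives $\psi_k\geq b-1$ for $s\leq k\leq t$. In particular $\psi_t\geq\psi_s-8$. We also have $\omega_j\geq a_j\omega(H)/H\geq y_k\omega(H)/(2H)$ for $s\leq k<t$. Therefore
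\begin{equation}\label{eq:layer}
x_t-x_s\geq\omega_j(y_s-y_t)-\frac8{\nu_j}\geq\frac{\omega(H)}{2H}\sum_{k=s}^{t-1}y_k(y_k-y_{k+1})-8\eta\,a_j\omega(H).
\end{equation}

Let $D$ be the set of $k<L$ for which $y_k$ lies in no $I_j$. If $y_k<\eta H$, then $[y_{k+1},y_k]\subset[-\eta H,\eta H]$. For any other $k\in D$, there is $j$ with $(1-\eta/2)a_j<y_k<(1+\eta)a_j$. Then $\eta H/2\leq a_j\leq2H$, and \ref{D1} gives $[y_{k+1},y_k]\subset[(1-\eta)a_j,(1+\eta)a_j]$. The intervals $[y_{k+1},y_k]$ have disjoint interiors and $\sum_{a_j\leq2H}a_j\leq4H$, so
\[\sum_{k\in D}(y_k-y_{k+1})\leq10\eta H,\qquad\sum_{k\in D}\eps_k\leq12\eta H.\]
Comparison with $\int_0^Hy\,dy$ now gives $\sum_{k\notin D}y_k(y_k-y_{k+1})\geq H^2/2-10\eta H^2$. Sum \eqref{eq:layer} over $j$, using $\sum_{a_j\leq H}a_j\leq2H$, and apply \ref{D2} on $D$. The result is
\[x_L-x_0\geq\Big(\frac14-5\eta-16\eta-48\eta\Big)H\omega(H)\geq\frac18H\omega(H).\qedhere\]
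\end{proof}

The descents of a good cycle always satisfy \ref{D1}. If they also satisfy \ref{D2} and \ref{D3}, and the cycle has duration $T$ and height $H\leq a_{j_0}$, then their total displacement is at least
\begin{equation}\label{eq:gain}
T\,\omega(H)/16.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:circle}]
We have $f=(N+1)(r-1)_+-N(r-1)+u$, so $f$ is Lipschitz and path-differentiable. It is coercive because $u$ is bounded. Off $S^1\cup\{0\}$ it is analytic, with $\|\nabla f\|\geq19/20$. For $p\in S^1$ we have $\partial^bf(p)=\{p,-Np\}$, and $\partial^bf(0)$ is the circle of radius $N$. This identifies $\crit f$. As $f$ is locally constant on $\crit f$, the KL inequality holds with $\varphi(t)=2t$.

Stratify the graph by its parts over $\{0\}$, $\{0<r<1\}$, $S^1$ and $\{r>1\}$. Near $S^1$, the two surfaces lie in the graphs of the $C^1$ functions $N(1-r)$ and $r-1+u$. Both graphs contain $S^1\times\{0\}$, which gives condition (a). This proves \ref{c:reg}.

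The map $z\mapsto z-\eps\nabla f(z)$ is analytic on both components of $\R^2\setminus\crit f$. Its Jacobian equals $1+N\eps/r$ on the inner one. On the outer one, it tends to $1$ at infinity by \eqref{eq:approx}. Hence the Jacobian vanishes only on a null set, and preimages of null sets are null. For each $k$, the starting points that first reach $\crit f$ at step $k$ thus form a null set. This proves \ref{c:ae}.

Consider a Bouligand sequence with a regular schedule, and put $y_k=\|z_k\|-1$. For large $k$, there is a unit vector $e$ with $z_k=\|z_k\|e$ such that either $y_k\leq0$ and $v_k=-Ne$, or $y_k\geq0$ and $v_k=e+\nabla u(z_k)$. The first case is a kick. The second is a descent, since $\|\nabla u\|\leq1/20$. So Lemma \ref{lem:cycles} applies and $\|z_k\|\to1$.

Late kicks do not change the angle. For a descent,
\[\tan(\theta_{k+1}-\theta_k)=-\frac{\eps_k\,r^{-1}\partial_\theta u}{r-\eps_k-\eps_k\partial_ru}\bigg|_{z_k}.\]
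By \eqref{eq:approx} and $|\partial_xU(x,y)|\leq3\omega(y)$, this gives
\[\theta_{k+1}-\theta_k=-\eps_k\big(\partial_xU(\theta_k,y_k)+o(1)\,\omega(y_k)\big).\]
Hence $|\theta_{k+1}-\theta_k|\leq4\eps_k\omega(y_k)$ for late descents, and $(\theta_k,y_k)$ satisfies \ref{D2} and \ref{D3} on each late good cycle $I$. On $I$ we have $\eps_k\leq H\leq2N\eps_k$, so $\omega(\eps_k)\leq\omega(H)\leq2N\omega(\eps_k)$. With \eqref{eq:gain}, we obtain
\[\frac1{16}\sum_{k\in I}\eps_k\omega(\eps_k)\leq\sum_{k\in I}(\theta_{k+1}-\theta_k)\leq\sum_{k\in I}|\theta_{k+1}-\theta_k|\leq8N\sum_{k\in I}\eps_k\omega(\eps_k).\]
The bad cycles together contribute a bounded amount to each of these four sums, and an unfinished cycle contributes $o(1)$. This proves \ref{c:wind}.

If the series converges, the same estimate shows that $\{\theta_k\}_k$ has finite variation, so $\{z_k\}_k$ converges. Otherwise $\theta_k\to+\infty$ with increments tending to $0$, and every point of $S^1$ is a limit point. This proves \ref{c:iff}.
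\end{proof}

\subsection{Optimality of the condition on the step sizes}\label{sec:optimal}

We will use the fact that a bounded function $\mu\geq0$ on $(0,1]$ with limit $0$ at $0$ is dominated by a modulus. One can take $t$ plus the infimum of all nondecreasing affine majorants of $\mu$.

\begin{thm}\label{thm:converse}
Let $f\colon\R^n\to\R$ be path-differentiable and satisfy the KL inequality. There is a modulus $\omega$ such that every bounded subgradient sequence converges whenever its schedule is nonincreasing and $\sum_k\eps_k\omega(\eps_k)<+\infty$.
\end{thm}

\begin{proof}
Fix an integer $R\geq1$, and let $B$ be the closed ball of radius $R$ about $0$. We first recall the usual length estimate (compare \cite{BDLM}). Cover $B$ by finitely many neighborhoods on which the KL inequality holds, with centers $p_i$ and functions $\varphi_i$. Put
\[\Phi(t)=\sum_i\sgn(t-f(p_i))\,\varphi_i(|t-f(p_i)|),\qquad F=\Phi\circ f.\]
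Let $\gamma\colon[0,T]\to B$ solve $\gamma'\in-\partial^cf(\gamma)$. Path-differentiability gives $(f\circ\gamma)'=-\|\gamma'\|^2$ almost everywhere. So $[0,T]$ splits into finitely many intervals, in the interior of each of which either $\gamma$ is constant or $f\circ\gamma$ avoids the values $f(p_i)$. In the second case,
$\|\gamma'\|\leq\Phi'(f\circ\gamma)\|\gamma'\|^2=-(F\circ\gamma)'$ almost everywhere. Since $F$ is continuous, the length of $\gamma$ is at most $F(\gamma(0))-F(\gamma(T))$.

For $0<\delta\leq1$, let $\mu_R(\delta)$ be the supremum of
\[\max_{0\leq k\leq L}\|z_k-z_0\|-F(z_0)+F(z_L)\]
over all finite runs $z_0,\dots,z_L$ of the method in $B$, with $L\geq0$, step sizes at most $\delta$ and duration at most $2$. The function $\mu_R$ is bounded and nonnegative.

We claim that $\mu_R(\delta)\to0$ as $\delta\to0$. Take any sequence of such runs with $\delta\to0$. Their affine interpolants, extended by constants to $[0,2]$, are uniformly Lipschitz. Along a subsequence they converge uniformly, and their durations converge to some $T$. The map $\partial^cf$ is upper semicontinuous with compact convex values, so the limit of these Euler polygons solves $\gamma'\in-\partial^cf(\gamma)$ on $[0,T]$ \cite[Section 1.4]{AC}. By the length estimate, the displayed quantity has a nonpositive limit along the subsequence. This proves the claim.

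Choose a modulus $\omega\geq\sum_R2^{-R}\min(1,\mu_R)$ on $(0,1]$. Consider a sequence as in the statement, contained in the ball of radius $R$. Split its large indices into blocks $[k_l,k_{l+1})$ of duration between $1$ and $2$. Since the schedule is nonincreasing,
\[\omega(\eps_{k_l})\leq\sum_{k_{l-1}\leq k<k_l}\eps_k\omega(\eps_k).\]
Hence $\sum_l\mu_R(\eps_{k_l})<+\infty$. Moreover,
\[\max_{k_l\leq k\leq k_{l+1}}\|z_k-z_{k_l}\|\leq F(z_{k_l})-F(z_{k_{l+1}})+\mu_R(\eps_{k_l}).\]
The right-hand sides have bounded partial sums, so $\{z_k\}_k$ is a Cauchy sequence.
\end{proof}

\begin{cor}\label{cor:families}
For a family $\mathcal F$ of nonincreasing schedules, the following are equivalent.
\begin{enumerate}[label=\roman*.]
\item Some path-differentiable KL function, in some dimension, has a bounded nonconvergent subgradient sequence for each schedule in $\mathcal F$.
\item Some modulus $\omega$ satisfies $\sum_k\eps_k\omega(\eps_k)=+\infty$ for each schedule in $\mathcal F$.
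\item Some function on $\R^2$ with properties \ref{c:reg} and \ref{c:ae} of Theorem \ref{thm:circle} has all its Bouligand sequences bounded, with accumulation set $S^1$, for each schedule in $\mathcal F$.
\end{enumerate}
These conditions hold if $\mathcal F$ is countable. They fail for the family of all nonincreasing schedules.
\end{cor}

\begin{proof}
Theorem \ref{thm:converse} gives (i)$\Rightarrow$(ii), Theorem \ref{thm:circle} gives (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(i) is immediate.

List a countable family so that each member appears infinitely often. For the $l$th entry, take a finite set of indices of duration at least $l^3$, and let $t_l$ be its smallest step size. With $\omega(t)=\sum_ll^{-2}\min(1,t/t_l)$, the series for the $l$th entry is at least $l$. So (ii) holds.

Finally, given $\omega$, choose increasing integers $n_l$ with $\omega(1/n_l)\leq2^{-l}$. The schedule that takes the value $1/n_l$ exactly $n_l$ times, for $l=1,2,\dots$, makes the series converge.
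\end{proof}

\section{Example on a hyperplane}

By reversing the grooves on one side of a point, we can make the ratchet push toward that point. Letting the point depend on the layer then steers all orbits at once.

\begin{thm}\label{thm:pairs}
Let $d\geq1$, let $K\subset\R^d$ be compact and connected, and let $E\subset K$ be closed and nonempty. There is a Lipschitz, path-differentiable, Whitney stratifiable function $f$ on $\R^d\times\R$ such that:
\begin{enumerate}[label=\roman*.]
\item $f$ vanishes on $\crit f=\R^d\times\{0\}$, and $\|\nabla f\|>1/2$ elsewhere. In particular, the weak Sard condition and the KL inequality hold.
\item For every regular schedule with $0<\liminf_kk\eps_k\leq\limsup_kk\eps_k<+\infty$, every Bouligand sequence is bounded and satisfies
\[\acc\{z_k\}_k=K\times\{0\},\qquad\essacc\{z_k\}_k=E\times\{0\}.\]
\end{enumerate}
\end{thm}

Here and in the next section we use an elementary observation.

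\begin{lem}\label{lem:drift}
Let $\{\eps_k\}_k$ be a schedule and $\{t_k\}_k$ a real sequence with $t_{k+1}-t_k\to0$. Suppose that for each $\delta>0$ there is $c>0$ such that $t_{k+1}\leq t_k-c\eps_k$ for all large $k$ with $t_k\geq\delta$. Then $\limsup_kt_k\leq0$.
\end{lem}

\begin{proof}
Since $\sum_k\eps_k=+\infty$, we have $t_k<\delta$ infinitely often. After a sufficiently late such index, the sequence stays below $2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pairs}]
\emph{The targets.} Let $\{e_m\}_m$ run through a countable dense subset of $E$, taking each value infinitely often. As $K$ is compact and connected, there is a finite chain in $K$ from $e_m$ to $e_{m+1}$ that is $1/m$-dense in $K$ and has jumps at most $1/m$. Let $L_m$ be its number of terms.

Form a sequence $\{P_j\}_j$ by writing, for $m=1,2,\dots$, first $M_m$ copies of $e_m$ and then the $m$th chain. Take $M_m$ larger than both $m(L_1+\dots+L_m)$ and the number of terms already written. Then $\acc\{P_j\}_j=K$. The indices with $P_j\notin E$ have density zero, and for each $m$ those with $P_j=e_m$ have upper density at least $1/2$. Since $\|P_{j+1}-P_j\|\to0$, there is a modulus with
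\[\omega_j\geq1/j+\|P_{j+1}-P_j\|^{1/2}\qquad(j\geq1).\]

\emph{The function.} Let $\zeta\colon\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,+\infty)$. With superscripts denoting coordinates, put $f(x,y)=V(y)+u(x,y)$, where now
\[u(x,y)=\sum_{j\geq j_0}\sum_{i=1}^d\left[\zeta\Big(\frac{P^i_j-x^i}{a_j}\Big)U_j(x^i,y)+\zeta\Big(\frac{x^i-P^i_j}{a_j}\Big)U_j(-x^i,y)\right].\]
By \eqref{eq:bounds}, $u$ is $C^1$, smooth for $y\neq0$, and zero for $y\leq0$. For $j_0$ large, $\|\nabla u\|\leq1/10$, and $|\partial_{x^i}u|\leq4\omega(y)$ for $y\geq0$. The asserted properties of $f$ follow as in Theorem \ref{thm:circle}, with strata over $\{y<0\}$, $\{y=0\}$ and $\{y>0\}$.

\emph{The dynamics.} Let $z_k=(x_k,y_k)$ be as in (ii). Lemma \ref{lem:cycles} applies. Constants may now depend on the schedule. The blocks $\mathcal B_j=\{k:2^j\leq k<2^{j+1}\}$ have durations between $c$ and $C$. For large $j$, a cycle meeting $\mathcal B_j$ is therefore contained in $\mathcal B_{j-1}\cup\mathcal B_j\cup\mathcal B_{j+1}$. Hence $y_k\leq Ca_j$ and
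\begin{equation}\label{eq:speed}
\|x_{k+1}-x_k\|\leq C\eps_k\omega_j\qquad(k\in\mathcal B_j).
\end{equation}
A good cycle contained in $\mathcal B_j$ has $ca_j\leq H\leq Ca_j$. So the layers meeting $[\eta H,H]$ have indices $l$ with $|l-j|\leq C$.

Fix $i$ and $\delta>0$, and put $t_j=P^i_j-x^i_{2^j}$. Suppose that $j$ is large and $t_j\geq\delta$. By \eqref{eq:speed}, we have $x_k^i<P_l^i-a_l$ for all $k\in\mathcal B_j$ and all these $l$. On each good cycle contained in $\mathcal B_j$, it follows that $\partial_{x^i}u(z_k)=\partial_xU(x^i_k,y_k)$ whenever $y_k\geq\eta H$. By \eqref{eq:gain}, such a cycle increases $x^i$ by at least $c\omega_j$ times its duration. The remaining indices of $\mathcal B_j$ have duration $o(1)$, so by \eqref{eq:speed} they change $x^i$ by $o(\omega_j)$. Also $\|P_{j+1}-P_j\|\leq\omega_j^2$. We conclude that $t_{j+1}\leq t_j-c\omega_j$.

Lemma \ref{lem:drift}, applied with the schedule $\{\omega_j\}_j$, gives $\limsup_jt_j\leq0$. The same argument for $-x^i$ gives $\liminf_jt_j\geq0$. Thus
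\[\max_{k\in\mathcal B_j}\|z_k-(P_j,0)\|\to0.\]
As the blocks have comparable durations, (ii) follows from the properties of $\{P_j\}_j$.
\end{proof}

\section{Example on a fractal set}\label{sec:fractal}

We now give up stratifiability and the KL inequality, but keep the weak Sard condition.

\begin{thm}\label{thm:fractal}
Let $1<D<2$. There are a Jordan curve $\Lambda\subset\R^2\setminus\{0\}$ of Hausdorff dimension $D$ and a Cantor set $\Gamma\subset\Lambda$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Given two schedules $\{\underline\eps_k\}_k$ and $\{\overline\eps_k\}_k$, there is a Lipschitz, coercive, path-differentiable $f\colon\R^3\to\R$ whose critical set is the totally disconnected set $(\Gamma\cup\{0\})\times\{0\}$, and for which the following holds. For every regular schedule with $\underline\eps_k\leq\eps_k\leq\overline\eps_k$ for large $k$, every Bouligand sequence is bounded, $\acc\{z_k\}_k=\Lambda\times\{0\}$, and $\{f(z_k)\}_k$ does not converge.
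\item Given any schedule, there is a Lipschitz $C^1$ function $f\colon\R^2\to\R$ that satisfies the weak Sard condition and $\Lambda\cap\crit f=\Gamma$, and that has a bounded gradient sequence with accumulation set $\Lambda$ and nonconvergent values.
\end{enumerate}
\end{thm}

In (a), the choice $\underline\eps_k=1/((k+2)\log(k+2))$ and $\overline\eps_k=1/\log(k+2)$ covers all schedules $c/(k+1)^\gamma$ with $0<\gamma\leq1$.

\paragraph{Outline.} We start from a function $W$ whose gradient flow is attracted to $\Lambda$. As one goes around $\Lambda$, the function strictly decreases on every arc of $\Lambda\setminus\Gamma$, and it recovers the lost height on the critical set $\Gamma$. An arbitrarily weak push then suffices to keep an orbit turning. The ratchet supplies this push in (a), and the bump functions of \cite{RZ} supply it in (b).

The function $W$ descends from Whitney's example \cite{W35}, as does the fractal example in \cite{RZ}. The use of such functions to obtain noncritical chain recurrent points of gradient flows is due to Hurley \cite{Hurley}; see also \cite{FFR}. In \cite{W35,FFR,RZ} the function varies along a connected critical set. We tilt the connecting arcs in order to disconnect that set.

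\paragraph{The auxiliary function $W$.} Let $\A=\{x\in\R^2:e^{-2}\leq\|x\|\leq e^2\}$.

\begin{lem}\label{lem:W}
There are a Lipschitz function $W\colon\R^2\to\R$, a homeomorphism $(X,Y)\colon\R^2\setminus\{0\}\to(\R/2\pi\Z)\times\R$, and a Cantor set $\Gamma\subset\Lambda:=\{Y=0\}$ such that:
\begin{enumerate}[label=\roman*.,ref=(\roman*)]
\item\label{W:curve} $\Lambda$ lies in the interior of $\A$ and has Hausdorff dimension $D$, and $W$ is not constant on $\Lambda$.
\item\label{W:reg} $W$ is $C^1$ off $0$ and smooth off $\Gamma\cup\{0\}$, and $\nabla W$ vanishes exactly on $\Gamma$. Near $0$ and near infinity, $W$ is an affine function of $\|x\|$, with negative and positive slope respectively.
\item\label{W:lyap} $Y^2$ is $C^1$, and $\nabla W\cdot\nabla(Y^2)>0$ off $\Lambda\cup\{0\}$.
\item\label{W:angle} There are smooth maps $\Theta_m\colon\A\to\R/2\pi\Z$ and positive numbers $B,\beta,g_m,\sigma_m$ such that $\Theta_m\to X-BY^4$ uniformly, $\sigma_m/g_m\to0$, and
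\[g_m\leq\|\nabla\Theta_m\|\leq\beta,\qquad\nabla W\cdot\nabla\Theta_m\leq\sigma_m\qquad\text{on }\A.\]
\end{enumerate}
\end{lem}

The proof is given in Appendix \ref{app}. Below, increments of circle-valued maps along a sequence are computed by lifting along the segments that join consecutive terms.

\begin{lem}\label{lem:attract}
Let $\{\eps_k\}_k$ be a schedule, and suppose that $x_{k+1}=x_k-\eps_k(v_k+e_k)$ for large $k$, with $v_k\in\partial^bW(x_k)$ and $e_k\to0$. Then $\dist(x_k,\Lambda)\to0$. Suppose in addition that, for all large $m$, $\Theta_m(x_k)$ increases by at least $10$ between indices $k_m<k_m'$, where $k_m\to+\infty$. Then $\acc\{x_k\}_k=\Lambda$.
\end{lem}

\begin{proof}
By \ref{W:reg}, for large $k$ the norm $\|x_k\|$ increases by at least $c\eps_k$ if $x_k$ is near $0$, and decreases by at least $c\eps_k$ if $x_k$ is near infinity. By Lemma \ref{lem:drift}, the sequence eventually stays in a compact subset of $\R^2\setminus\{0\}$. There,
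\[Y^2(x_{k+1})-Y^2(x_k)=-\eps_k\big(\nabla W(x_k)\cdot\nabla(Y^2)(x_k)+o(1)\big).\]
So $Y(x_k)\to0$, by \ref{W:lyap} and Lemma \ref{lem:drift}. Under the additional hypothesis, $X(x_k)$ increases by at least $10-o(1)>2\pi$ between $k_m$ and $k_m'$, with increments tending to $0$. Since $(X,Y)$ is a homeomorphism, every point of $\Lambda$ is a limit point.
\end{proof}

\paragraph{Construction of $f$.} Fix a smooth $\kappa\colon\R^2\to[0,1]$, supported in the interior of $\A$ and equal to $1$ near $\Lambda$. For integers $j_m\leq j_m'$ to be chosen, let $U^m$ be the sum of the functions $U_j$ of \eqref{eq:U} over $j_m\leq j\leq j_m'$, formed with the constant $\omega\equiv100\sigma_m$. We write $\partial_1U^m$ for its derivative in the first variable. For $(x,y)\in\R^2\times\R$, put
\[u_m(x,y)=\frac{\kappa(x)}{\|\nabla\Theta_m(x)\|^2}\,U^m(\Theta_m(x),y),\]
extended by zero for $x\notin\A$. Then
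\[\nabla_xu_m=\kappa\,\partial_1U^m\,\frac{\nabla\Theta_m}{\|\nabla\Theta_m\|^2}+U^m\,\nabla\frac{\kappa}{\|\nabla\Theta_m\|^2}.\]
By \eqref{eq:bounds}, the last term has norm at most $\sigma_m/\beta$ once $j_m$ is large enough, whatever $j_m'$ is. Also $|\partial_yu_m|\leq C(\sigma_m/g_m)^2$. So there is $C_0$, independent of $m$ and of these choices, such that
\begin{equation}\label{eq:um}
\|\nabla u_m\|\leq C_0\frac{\sigma_m}{g_m}\ \text{ everywhere},\qquad\big|\nabla_xu_m\cdot\nabla\Theta_m-\partial_1U^m(\Theta_m,y)\big|\leq\sigma_m\ \text{ where }\kappa=1.
\end{equation}
After passing to a subsequence of $\{\Theta_m\}_m$ and relabelling, we may assume that
\begin{equation}\label{eq:sparse}
C_0\sigma_m/g_m\leq1/10,\qquad C_0\sigma_l/g_l\leq\sigma_m/\beta\quad\text{for all }l>m.
\end{equation}
For $m=1,2,\dots$, choose the following integers in the order listed.
\begin{enumerate}[label=S\arabic*.,ref=S\arabic*]
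\item Take $j_m>j_{m-1}'$ so large that $100\sigma_ma_{j_m}\leq1$ and \eqref{eq:um} holds.
\item\label{S2} Take $k_m>k'_{m-1}$ such that, for all $k\geq k_m$,
\[2N\overline\eps_k\leq a_{j_m},\qquad\overline\eps_k\,(\lip(W)+1)^2\max_{\A}\|\nabla^2\Theta_m\|\leq\sigma_m.\]
\item\label{S3} Take $k_m'$ such that $\sigma_m\sum_{k_m\leq k<k_m'}\underline\eps_k\geq10$.
\item\label{S4} Take $j_m'\geq j_m$ such that $a_{j_m'}\leq\eta\,\underline\eps_k$ for $k_m\leq k<k_m'$.
\end{enumerate}
The functions $u_m$ are supported in disjoint layers. Hence $u=\sum_mu_m$ is a compactly supported $C^1$ function that vanishes for $y\leq0$ and satisfies $\|\nabla u\|\leq1/10$. Set
\[f(x,y)=W(x)+V(y)+u(x,y).\]

\begin{proof}[Proof of Theorem \ref{thm:fractal}(a)]
The function $f$ is Lipschitz and coercive. It is path-differentiable, because $W$ differs from a $C^1$ function by a multiple of $\|x\|$. We have $\partial^bf=(\partial^bW\times\partial^bV)+\nabla u$. There are no critical points with $y\neq0$, and $\nabla u=0$ on $\{y=0\}$, so $\crit f$ is as stated.

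Let $z_k=(x_k,y_k)$ be a sequence as in the statement. By Lemma \ref{lem:cycles}, $y_k\to0$. Thus $e_k=\nabla_xu(z_k)\to0$, and Lemma \ref{lem:attract} gives $\dist(x_k,\Lambda)\to0$.

Take $m$ large, and let $\xi_k$ be a lift of $\Theta_m(x_k)$ for $k_m\leq k\leq k_m'$. Taylor's formula, \ref{S2} and Lemma \ref{lem:W}\ref{W:angle} give
\begin{equation}\label{eq:xi}
\xi_{k+1}-\xi_k\geq-\eps_k\big(e_k\cdot\nabla\Theta_m(x_k)+2\sigma_m\big).
\end{equation}
Consider a good cycle contained in $[k_m,k_m')$, of height $H$ and duration $T$. By \ref{S2} and \ref{S4}, we have $a_{j_m'}\leq\eta H$ and $H\leq a_{j_m}$. At heights in $[\eta H,H]$, therefore, $u=u_m$, and $U^m$ agrees with the full sum $U$ in \eqref{eq:U} for $j_0=j_m$. So \eqref{eq:um} and \eqref{eq:xi} give \ref{D3} for $(\xi_k,y_k)$, with $\omega\equiv100\sigma_m$.

At heights in $[0,H]$, only the functions $u_l$ with $l\geq m$ contribute, and at most one at a time. By \eqref{eq:bounds}, \eqref{eq:um} and \eqref{eq:sparse}, we have $|e_k\cdot\nabla\Theta_m(x_k)|\leq301\sigma_m$ there. This gives \ref{D2}.

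The kick has $e_k=0$, so it lowers $\xi$ by at most $2\sigma_mT$. By \eqref{eq:gain}, the whole cycle raises $\xi$ by at least
\[100\sigma_mT/16-2\sigma_mT\geq4\sigma_mT.\]
The remaining indices in $[k_m,k_m')$ belong to bad cycles or to one of two incomplete cycles. Their duration tends to $0$ as $m\to+\infty$, and on them $|\xi_{k+1}-\xi_k|\leq\beta(\lip(W)+1)\eps_k$. The numbers $\sigma_m$ are bounded, so \ref{S3} yields $\xi_{k_m'}-\xi_{k_m}\geq40-o(1)$.

Lemma \ref{lem:attract} now shows that $\acc\{z_k\}_k=\Lambda\times\{0\}$. The values $f(z_k)$ accumulate on the whole nondegenerate interval $W(\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fractal}(b)]
Choose $k_m,k_m'$ as above, with $\underline\eps_k=\overline\eps_k=\eps_k$. Start at $x_0\notin\Lambda\cup\{0\}$ and define $x_{k+1}=x_k-\eps_k(\nabla W(x_k)+e_k)$. For $k_m\leq k<k_m'$, take $e_k$ within distance $\sigma_m/\beta$ of
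\[-4\sigma_m\,\kappa(x_k)\frac{\nabla\Theta_m(x_k)}{\|\nabla\Theta_m(x_k)\|^2},\]
which is read as zero if $x_k\notin\A$. For other $k$, take $\|e_k\|\leq1/(k+1)$. As $\Lambda$ is nowhere dense, we can do this so that $x_{k+1}\notin\Lambda\cup\{0,x_0,\dots,x_k\}$.

We have $e_k\to0$, so $\dist(x_k,\Lambda)\to0$. For large $m$, inequality \eqref{eq:xi} holds again and gives $\xi_{k+1}-\xi_k\geq\sigma_m\eps_k$. By \ref{S3} and Lemma \ref{lem:attract}, $\acc\{x_k\}_k=\Lambda$.

Choose pairwise disjoint closed disks $D_k$, with centers $x_k$ and radii $r_k\to0$, that avoid $\Lambda\cup\{0\}$. They accumulate only on $\Lambda$. Let $\rho$ be smooth, supported in the open unit disk, and equal to $1$ near $0$. Round off the cone of $W$ at the origin, inside a small disk that misses $\Lambda$ and all the $D_k$, leaving $0$ as the only critical point in that disk. Call the result $\widetilde W$, and put
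\[f(x)=\widetilde W(x)+\sum_k\rho\Big(\frac{x-x_k}{r_k}\Big)\,e_k\cdot(x-x_k).\]
The summands have disjoint supports and $C^1$ norms $O(\|e_k\|)$, so the series converges in $C^1$. Since $\nabla f(x_k)=\nabla W(x_k)+e_k$, the sequence $\{x_k\}_k$ is a gradient sequence of $f$. On $\Lambda$ we have $f=W$ and $\nabla f=\nabla W$. Hence the values do not converge, and $\Lambda\cap\crit f=\Gamma$.

Finally, $\crit f\subset\Gamma\cup\{0\}\cup\bigcup_kD_k$, and each $D_k$ is open and closed in this union. A connected component of $\crit f$ is thus either a point or a subset of one $D_k$. Near $D_k$ the function $f$ is smooth, so by Sard's theorem it is constant on that component.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:W}}\label{app}

Identify $\R^2\setminus\{0\}$ with the cylinder $(\R/2\pi\Z)\times\R$ through the polar angle $\theta$ and $\tau=\log\|x\|$. This identification is conformal, and the conformal factor is bounded above and below on $\A=\{|\tau|\leq2\}$. We may therefore compute gradients in the flat metric of the cylinder.

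\paragraph{Self-similar functions.} Let $\alpha=4^{-1/D}\in(\frac14,\frac12)$ and fix $q\in(\frac14,\alpha)$. Let $Q=[-1,1]^2$. Let $S_1,\dots,S_4$ be the maps $p\mapsto\alpha p+(\pm\frac12,\pm\frac12)$, whose images of $Q$ are disjoint and interior to $Q$. For a word $I$ of length $m$, let $S_I$ be the corresponding composition. Let $\Gamma_m$ be the union of the $4^m$ squares $S_I(Q)$. Then $\Gamma=\bigcap_m\Gamma_m$ is a Cantor set, of dimension $\log4/\log(1/\alpha)=D$ by the formula for self-similar sets with disjoint pieces \cite{Hut}.

We will use the following procedure four times. Let $0<\lambda<1$, and let $F_0,F_1$ be smooth functions on the cylinder. Suppose that $F_1=F_0$ outside a compact subset of $\operatorname{int}Q$, and that $F_1=\lambda F_0\circ S_i^{-1}+c_i$ near $S_i(Q)$, for some constants $c_i$. Define
\[F_{m+1}=F_1\ \text{ off }\Gamma_1,\qquad F_{m+1}=\lambda F_m\circ S_i^{-1}+c_i\ \text{ on }S_i(Q).\]
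By induction, $F_m$ is smooth and $F_{m+1}=F_m$ off $\Gamma_m$. For $|I|=l\leq m$, we have $F_m\circ S_I=\lambda^lF_{m-l}+c_I$ on $Q$, with $c_I$ independent of $m$. Hence $F_m$ converges uniformly to a function $F$ that is smooth off $\Gamma$ and satisfies $F\circ S_i=\lambda F+c_i$ on $Q$. If $\lambda<\alpha$, the convergence is in $C^1$, and
\begin{equation}\label{eq:selfsim}
\|\nabla F\|\leq C(\lambda/\alpha)^m\quad\text{on }\Gamma_m.
\end{equation}

\paragraph{The coordinates $X$ and $Y$.} Put $T_i(\theta,\tau)=\big(q^2\theta+\frac{2i-5}4,\sqrt q\,\tau\big)$ for $1\leq i\leq4$. The rectangles $T_i(Q)$ are disjoint, interior to $Q$, and centered on the axis $\tau=0$. The families $(S_i)$ and $(T_i)$ are isotopic through affine embeddings with disjoint images in $\operatorname{int}Q$: shrink the squares, move their centers, and expand them again. The same holds for a slightly larger square in place of the domain $Q$. By the isotopy extension theorem \cite[Chapter 8]{Hirsch}, there is a diffeomorphism $G_1=(X_1,Y_1)$ of the cylinder that is the identity outside a compact subset of $\operatorname{int}Q$ and satisfies $G_1\circ S_i=T_i$ near $Q$.

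Apply the procedure to $(\theta,X_1)$ with $\lambda=q^2$, regarding both as real-valued near $Q$, and to $(\tau,Y_1)$ with $\lambda=\sqrt q$. We obtain maps $G_m=(X_m,Y_m)$ converging to a map $(X,Y)$. Each $G_m$ is a diffeomorphism, since $G_{m+1}=T_i\circ G_m\circ S_i^{-1}$ on $S_i(Q)$ and $G_{m+1}=G_1$ elsewhere.

The limit agrees with $G_m$ off $\Gamma_m$ and sends $S_I(Q)$ into $T_I(Q)$. For $|I|=m$, the rectangles $T_I(Q)$ are disjoint, and their diameters tend to $0$ as $m\to+\infty$. So $(X,Y)$ is a continuous bijection. Being the identity off $Q$, it is a homeomorphism.

We have $|Y|\leq q^{m/2}$ on $\Gamma_m$, so $\Gamma\subset\Lambda=\{Y=0\}$. The Jordan curve $\Lambda$ lies in $\{|\tau|\leq1\}$. It is the union of $\Gamma$ and countably many smooth arcs, so it has dimension $D$. The procedure applied to $(\tau^2,Y_1^2)$, with $\lambda=q<\alpha$, shows that $Y^2$ is $C^1$ and satisfies \eqref{eq:selfsim}.

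\paragraph{Tilting the arcs.} Choose a smooth $2\pi$-periodic function $h$ with $h'<0$ on $[1,2\pi-1]$. Then $\Delta=h(1)-h(-1)>0$. Put $w_0(\theta,\tau)=h(\theta)$.

Orient the smooth curve $\Lambda_1=\{Y_1=0\}$ by increasing $X_1$. It follows the axis outside $Q$, and it crosses $S_1(Q),\dots,S_4(Q)$ in this order, horizontally and from left to right. The rest of $\Lambda_1\cap Q$ consists of five arcs, each horizontal near its ends.

Prescribe $w_1=w_0$ near the complement of $\operatorname{int}Q$, and $w_1=qw_0\circ S_i^{-1}+c_i$ near $S_i(Q)$. Along $\Lambda_1$, these values rise by $\Delta$ across $Q$ and by $q\Delta$ across each $S_i(Q)$. We can thus choose the $c_i$ so that they fall by $(4q-1)\Delta/5>0$ between the ends of each of the five arcs.

Since $h'(\pm1)<0$, we can extend $w_1$ along these arcs with strictly negative derivative, after shrinking the neighborhoods where it was prescribed. Extend it to be constant on short normal segments to the arcs. This agrees with the prescription near their ends, where $w_1$ depends only on $\theta$. Then extend it smoothly to the cylinder by a partition of unity. The result satisfies
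\begin{equation}\label{eq:tilt}
\nabla w_1\cdot\nabla Y_1=0\ \text{ on }\Lambda_1,\qquad\nabla w_1\cdot\nabla X_1<0\ \text{ on }\Lambda_1\setminus\operatorname{int}\Gamma_1.
\end{equation}
The procedure applied to $(w_0,w_1)$, with $\lambda=q$, gives a $C^1$ function $w$.

\paragraph{The function $W$.} For constants $A,B>0$, define near $\A$
\[W=w+AY^2,\qquad\Theta=X-BY^4.\]
We claim that, for $A$ large and then $B$ large, the following hold on $\A\setminus\Gamma$:
\begin{equation}\label{eq:signs}
Y\,\nabla W\cdot\nabla Y>0\ \text{ where }Y\neq0,\qquad\nabla W\cdot\nabla\Theta<0.
\end{equation}
Near the compact set $Z=\A\setminus\operatorname{int}\Gamma_1$, we have $(w,X,Y)=(w_1,X_1,Y_1)$. On $Z$ we have $\|\nabla Y\|\geq c$, and \eqref{eq:tilt} gives $|\nabla w\cdot\nabla Y|\leq C|Y|$. Thus $Y\,\nabla W\cdot\nabla Y\geq(2Ac^2-C)Y^2$, which proves the first inequality on $Z$ for large $A$. Next,
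\[\nabla W\cdot\nabla\Theta=\nabla W\cdot\nabla X-4BY^3\,\nabla W\cdot\nabla Y.\]
This is negative on $Z\cap\Lambda$, by \eqref{eq:tilt}. At every other point of $Z$, it decreases to $-\infty$ as $B$ grows. By compactness, one value of $B$ makes it negative on all of $Z$.

Every point of $\Gamma_1\setminus\Gamma$ lies in some $S_I(Q\cap Z)$. Up to additive constants in $W$ and $\Theta$, composition with the homothety $S_i$ multiplies $W$, $Y$ and $\Theta$ by $q$, $\sqrt q$ and $q^2$ respectively. It therefore preserves both signs in \eqref{eq:signs}, and the claim follows.

By \eqref{eq:signs} and \eqref{eq:selfsim}, the zeros of $\nabla W$ in $\A$ are exactly the points of $\Gamma$. On $\Lambda\setminus Q$ we have $W=h(\theta)$, which is not constant.

For $|\tau|\geq2$, define $W=\tilde\chi(\tau)h(\theta)+Av(\tau)$. Here $\tilde\chi$ is smooth, equal to $1$ near $[-2,2]$, and supported in $[-3,3]$. The smooth function $v$ equals $\tau^2$ on $[-3,3]$, satisfies $\tau v'(\tau)>0$ for $\tau\neq0$, and is affine in $e^\tau$ on each of the half-lines $|\tau|\geq4$. If $A$ was taken large enough, then $\tau\,\partial_\tau W>0$ for $|\tau|\geq2$, where $Y=\tau$. This completes the proof of \ref{W:curve}, \ref{W:reg} and \ref{W:lyap}.

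\paragraph{The angles $\Theta_m$.} Put $\Theta_m=X_m-BY_m^4$. These maps converge uniformly to $\Theta$, and they have no critical points because $G_m$ is a diffeomorphism. By the scaling relations, $\|\nabla\Theta_m\|$ is comparable, with constants independent of $l$ and $m$, to
\[1\ \text{ on }\A\setminus\Gamma_1,\qquad(q^2/\alpha)^l\ \text{ on }\Gamma_l\setminus\Gamma_{l+1}\ \ (1\leq l<m),\qquad(q^2/\alpha)^m\ \text{ on }\Gamma_m.\]
As $q^2<\alpha$, we can take $g_m=c(q^2/\alpha)^m$ and a fixed $\beta$. Off $\Gamma_m$ we have $\Theta_m=\Theta$, so $\nabla W\cdot\nabla\Theta_m<0$ by \eqref{eq:signs}. On $\Gamma_m$, estimate \eqref{eq:selfsim} gives
\[\nabla W\cdot\nabla\Theta_m\leq\sigma_m:=C(q/\alpha)^m(q^2/\alpha)^m.\]
Since $q<\alpha$, we have $\sigma_m/g_m\to0$. This proves \ref{W:angle}.\qed

\end{document}
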